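\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{obs}{Observation}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\large\textbf{Myopic Equilibrium in Symmetric Observational Learning:\\ A Short Proof}}

\medskip
{\footnotesize Claude. Autonomous unpublished manuscript}
\end{center}

\bigskip

\noindent\textbf{Abstract}. We give a short proof of Migrow's theorem that myopic play is an equilibrium of a two-player game of observational learning with symmetric information and monotone posterior means. Myopic play compares the two signals by bisection, and no deviation makes the bisection run faster. One argument therefore covers all horizons, all degrees of patience, and both of Migrow's rules for off-path beliefs. Under belief inertia the equilibrium is myopic everywhere. Under belief reset it is myopic for any player who has not herself deviated, and an example shows that this qualification is necessary.

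\section{Introduction}

A person who learns from a partner's choices can also influence them. If she is patient, she may be willing to take a poor action today in order to provoke an informative response tomorrow.

\citet{migrow} identifies a setting in which this does not pay. Two players each receive one private signal about a real-valued state, and then repeatedly and publicly bet on its sign. Posterior means increase in the signals, and the information structure is symmetric. His main result, Theorem 1, is that myopic play is an equilibrium whatever the discount factors. This holds whether players ignore an unexpected action (\emph{belief inertia}) or trust it over the actions that preceded it (\emph{belief reset}).

Migrow's proof describes myopic play in three steps and then follows a first deviation through the rest of the game. It distinguishes the opponent's possible actions, the deviator's later moves and the two belief rules, and ends by arguing that postponed learning is unprofitable.

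Our proof does not follow the deviator. Reverse the sign of one player's signal. Each player then only wants to know whose signal is larger, and myopic players find out by repeatedly halving an interval. Whatever a player does, $n$ periods can tell her no more than where her opponent's signal lies after $n$ halvings. If she plays myopically, she either learns exactly this or learns whose signal is larger. Myopic play therefore maximizes her expected payoff \emph{at each date separately}, and there is no trade-off between dates to evaluate.

The same argument applies off the equilibrium path, whereas the original proof checks deviations that start on the path. This lets us make one point precise. Under belief reset, a player who has already misled her opponent may strictly prefer a non-myopic action that corrects the false impression. The theorem is thus false under that rule if it is read as requiring myopia even after one's own deviation. We prove it for every player who has not herself deviated, at every history, and complete the strategies to a perfect Bayesian equilibrium. Under belief inertia no exception is needed.

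\medskip

\noindent\textbf{Related Literature}. The model and the theorem are due to \citet{migrow}, who credits Debraj Ray with jointly developing the project's conception and some of its arguments. We know of no other proof. Three ingredients below appear in Steps 1 and 2 of his proof: belief sets are mirror images until the players agree, thresholds are interior, and the sum of the signals determines the correct action. He also notes that a reset only delays learning. We derive what we need from the primitives. The new element is the date-by-date bound in Observation \ref{obs:date}.

Comparing private numbers by bisection is a familiar device; see the bisection auction of \citet{ghmv}, in which truthful behavior is an equilibrium. Bounding a payoff by giving the decision maker extra information is also standard \citep{blackwell}.

More broadly, learning through repeated announcements goes back to \citet{gp}. \citet{rsv} and \citet{mst} study the long-run behavior of forward-looking agents. In a model with fresh signals in each period, \citet{hst} show that such agents eventually act myopically. We use no result from these papers.

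\section{Model}

We recall the symmetric model of \citet{migrow}. The dates are $t=0,1,\ldots,\bar T$, with $\bar T\le\infty$. At each date, players $a$ and $b$ simultaneously take public actions $z_a,z_b\in\{-1,+1\}$. We write $i$ for either player and $j$ for her opponent. A state $x\in\R$ has a full-support density $f$ and mean zero.

\noindent\textit{Payoffs}: Player $i$ earns $z_ix$ at each date and does not observe these payoffs during play. Her discount factor is $\delta_i\in(0,1]$, with $\delta_i<1$ if $\bar T=\infty$. (A player with $\delta_i=0$ is myopic by definition.)

\noindent\textit{Signals and information}: Before play, $i$ privately observes a signal $s_i\in\R$. Given $x$, the signals are independent with a common full-support density $g(\cdot|x)$. \emph{Symmetry} means that, in addition,
\[
f(x)=f(-x)\qquad\text{and}\qquad g(s|x)=g(-s|-x).
\]
Let $E(s,S)$ be the mean of $x$ given $s_i=s$ and $s_j\in S$, where $S$ is an interval or a single point. As in the original model, Bayes' rule is taken to define these means as finite numbers. Of Migrow's assumption [E.1] we need only the monotonicity:

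\smallskip
[E.1] For each $S$, the function $E(\cdot,S)$ is strictly increasing.
\smallskip

\noindent\textit{Strategies and equilibrium}: A strategy assigns an action to each signal (or type) and public history. At each history, $i$'s belief is the prior conditioned on her own type and on $j$'s type lying in a \emph{belief set} $S_j$. Initially $S_j=\R$. If $j$'s action has positive probability, $S_j$ is replaced by its subset of types who are prescribed that action. Otherwise the action is \emph{unexpected}, and one of two rules applies.

\textbf{B.1.} \emph{Belief Inertia}. The set $S_j$ stays as it is.

\textbf{B.2.} \emph{Belief Reset}. Player $i$ goes back to the latest date at which the action would have had positive probability, and adopts the belief set that it would have produced then.

A strategy profile with such beliefs is a \emph{perfect Bayesian equilibrium} if, at every history, the continuation strategy of every type maximizes her expected discounted payoff.

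\section{Strategies and Beliefs under Symmetry}

\subsection{Relabeling} Reverse all signs for player $b$:
\[
(\theta_a,y_a,x_a)=(s_a,z_a,x),\qquad(\theta_b,y_b,x_b)=(-s_b,-z_b,-x).
\]
From now on $i$'s type is $\theta_i$, her action is $y_i$, and belief sets are sets of these types. Her stage payoff is $y_ix_i$.

The density of $(x,\theta_a,\theta_b)$ is $f(x)g(\theta_a|x)g(\theta_b|-x)$. It is unchanged when we swap the types and negate $x$. Hence
\[
D(\theta,S)=\E[x_i\mid\theta_i=\theta,\ \theta_j\in S]=E(\theta,-S)
\]
is the same function for both players. Since $x_b=-x_a$, we have $D(\theta,\theta)=-D(\theta,\theta)=0$. So by [E.1],
\begin{equation}\label{eq:sign}
\sgn D(\theta_i,\theta_j)=\sgn(\theta_i-\theta_j).
\end{equation}
A player who knew both types would therefore play $\sgn(\theta_i-\theta_j)$.

\subsection{Myopic Strategies} The \emph{myopic} action of $i$ is $+1$ if $D(\theta_i,S_j)\ge0$, and $-1$ otherwise.\footnote{At each history at most one type is indifferent. Migrow ignores ties and takes belief sets to be closed. Our convention affects only their endpoints, which have probability zero.} Define the \emph{halves} of a nondegenerate interval $I$ by
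\[
I^{+}=\{\theta\in I: D(\theta,I)\ge0\},\qquad I^{-}=\{\theta\in I: D(\theta,I)<0\},
\]
and write $I^y$ for the half with the sign of $y$. The function $D(\cdot,I)$ is strictly increasing. Its mean, given that both types lie in $I$, is $\E[x\mid\theta_a,\theta_b\in I]$, which is zero by symmetry. So both halves are nondegenerate intervals, and $I^-$ lies below $I^+$.

\subsection{Beliefs} Updating depends only on what is prescribed to types inside the belief sets. In the next two observations we fix any profile in which, at every history, these types act myopically. Beliefs may follow either rule.

\begin{obs}\label{obs:belief}
At every history there is a nondegenerate interval $I$, the \emph{current interval}, such that either $S_a=S_b=I$ or $\{S_a,S_b\}=\{I^-,I^+\}$. Moreover:

(i) A type in $S_i$ plays the sign of the half of $I$ that contains her, and this half becomes the next $S_i$.

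(ii) Whatever is played, the next current interval is $I$ or a half of $I$.
\end{obs}

\begin{proof}
We use induction, starting from $I=\R$. If $S_a=S_b=I$, then (i) holds by the definition of the halves, and no action is unexpected. If $S_i=I^y$ and $S_j=I^{-y}$, then all types in $S_i$ play $y$ by \eqref{eq:sign}, which gives (i). The unexpected action $-y$ leaves $S_i$ unchanged under B.1. Under B.2 it turns $S_i$ into $I^{-y}$, since the reset goes back no further than the date at which both sets were $I$. In all cases each new belief set is a half of $I$, which gives (ii) and completes the induction.
\end{proof}

By (i), a type in $S_i$ who plays myopically stays in $S_i$, and $S_i$ can then only shrink, whatever her opponent does.

\section{A Property of Myopic Play}

\begin{obs}\label{obs:date}
Fix any history at date $t$ and any type $\theta$ of player $i$ with $\theta\notin S_j\setminus S_i$. For every date $t+n$, $n\ge0$, myopic play maximizes her expected stage payoff at that date among all continuation strategies.
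\end{obs}

\begin{proof}
If $\theta$ is outside the interval $S_j$, then $i$ knows $\sgn(\theta-\theta_j)$. By \eqref{eq:sign}, myopic play takes this full-information action at all remaining dates, and nothing does better.

Otherwise $\theta\in S_i\cap S_j$, so $S_a=S_b=I$. Cut $I$ into $2^n$ \emph{cells} by $n$ rounds of halving, and condition on the cell $J$ that contains $\theta_j$.

\textbf{Step 1.} \emph{No strategy earns more than $|D(\theta,J)|$ at date $t+n$.}

At each of the dates $t,\ldots,t+n-1$, the current interval comes from $I$ by fewer than $n$ halvings, by Observation \ref{obs:belief}(ii). Its halves are thus unions of cells, so all types of $j$ in $J$ act alike, by Observation \ref{obs:belief}(i). Given $i$'s strategy, they all produce the same history, and hence the same action $y$ of $i$ at date $t+n$. That action earns $yD(\theta,J)$.

\textbf{Step 2.} \emph{Myopic play earns $|D(\theta,J)|$ at date $t+n$.}

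Under myopic play the common belief set is halved at every date until the two types fall into different halves. If $\theta\in J$, they stay together for $n$ rounds. Then $S_j=J$ at date $t+n$, and the myopic action earns $|D(\theta,J)|$. If $\theta\notin J$, they have been separated by date $t+n$. Then $i$ plays $\sgn(\theta-\theta_j)$, which is the sign of $D(\theta,J)$ by \eqref{eq:sign}.

Averaging over the cells completes the proof.
\end{proof}

\section{Equilibrium}

\begin{theorem}\label{thm}
Assume symmetry and \textup{[E.1]}, and let beliefs follow B.1 or B.2. For any horizon and any discount factors (below one if the horizon is infinite), myopic play is an equilibrium in the following sense.

(i) Against a myopic opponent, myopic play is optimal at every history, on or off the path, for every type who has not herself deviated.

(ii) There is a perfect Bayesian equilibrium in which all such types play myopically. Under B.1, the profile in which all types are myopic at all histories is such an equilibrium.
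\end{theorem}

\begin{proof}
Multiply the stage payoffs in Observation \ref{obs:date} by $\delta_i^n$ and add. This shows that myopic play is optimal whenever $\theta_i\notin S_j\setminus S_i$. A type who has not deviated lies in $S_i$, so (i) follows.

For (ii) it remains to assign optimal play when $\theta_i\in S_j\setminus S_i$, say with $S_j=I^y$ and $S_i=I^{-y}$. Under B.1, player $j$ is expected to play $y$ forever, whatever $i$ does. Nothing can be learned, so myopic play is optimal here too.

Under B.2, the belief sets stay fixed until $i$ first plays $y$. Both then become $I^y$, and myopic play is optimal from there on. So $i$ only has to choose the date $\tau$ of her first $y$, with $\tau=\infty$ meaning never. A best date exists: either there are finitely many, or discounting makes the payoff from $\tau$ converge to the payoff from never. Prescribe $y$ exactly when the present date is a best one. This implements the earliest best date, because waiting does not change the ranking of later dates.

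This prescription concerns only types outside $S_i$, so both observations still apply. A player who starts with $\theta_i\notin S_j\setminus S_i$ and plays myopically expects never to use it, by the remark after Observation \ref{obs:belief}. Every continuation strategy is therefore optimal.
\end{proof}

\subsection*{An Example That Shows the Exception under B.2 Is Needed}

Let $\bar T=3$, let $x$ be normal, and let $s_i=x+\epsilon_i$ with independent, identically distributed, mean-zero normal errors. Then $D(\theta,\theta')=c(\theta-\theta')$ for some $c>0$, and the expectations below are continuous in $\theta$. The upper half of $\R$ is $K=[0,\infty)$. Its halves are $[0,m)$ and $[m,\infty)$, where $D(m,K)=0$.

Suppose that $a$ has type $\theta\in(0,m)$ but deviates to $y_a=-1$ at date 0, while $y_b=+1$. At date 1 we have $S_a=(-\infty,0)$ and $S_b=K$. If $a$ now acts myopically, she plays $-1$ three times and learns nothing. Her payoff is $(1+\delta_a+\delta_a^2)|D(\theta,K)|$, which tends to zero as $\theta\uparrow m$.

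Suppose instead that she plays $+1$ at dates 1 and 2. Under B.2 both belief sets equal $K$ at date 2, so $b$'s action at that date reveals whether $\theta_b<m$. Let $a$ play $+1$ at date 3 exactly when $\theta_b<m$. As $\theta\uparrow m$, her payoff tends to
\[
\delta_a^2\,c\;\E\bigl[\,|m-\theta_b|\ \big|\ \theta_a=m,\ \theta_b\in K\bigr]>0.
\]
Having deviated once, all types slightly below $m$ strictly prefer a non-myopic continuation. So the last sentence of Theorem \ref{thm} does not extend to B.2.

\section{Conclusions}

In the symmetric model, myopic play is a bisection search for the larger of two types. Under either belief rule a deviation can stall the search but cannot speed it up, so a player who has not deviated cannot raise her expected payoff at any single date. This is why patience does not matter. Symmetry is used to make both players cut each interval at the same point, so that once their types are separated they have nothing left to learn about the right action.

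\end{document}
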